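# MM for Sparse Classification with Adversarial Labels: The Exact Polynomial-Time Error for Gaussian Designs under a Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized nonconvex losses, fitted by the majorization-minimization (MM) algorithm, are used to protect sparse classifiers from mislabeled data. This article determines how much protection an efficient method can give. The predictors are centered Gaussian with an unknown, well-conditioned covariance, and the true classifier is linear and $k$-sparse with no intercept. Labels are flipped at random at a known rate $\eta$, and an adversary then changes at most a known fraction $\varepsilon$ of them. We find an explicit angle $\theta^*(\eta,\varepsilon)$ with two properties. If $k\log p=o(n)$, quadratic majorization of an inverse hyperbolic sine loss with the LASSO, SCAD or MCP penalty has clean test error at most $\theta^*/\pi$ plus any prescribed constant. If the $k$-part bipartite planted clique conjecture holds, $n=o(k^2/\log^4k)$ and $k^2\ll p\le k^{O(1)}$, no polynomial-time learner, linear or not, guarantees an error below $\theta^*/\pi$. For $\eta=0$ the limit is asymptotic to $1.5145\,\varepsilon$ as $\varepsilon\to0$ and reaches $1/2$ at $\varepsilon\approx0.239$. We also characterize the losses whose population stationary points attain the limit. None of them is bounded.

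## 1 Introduction

A classifier built from many predictors and few observations can be damaged by a modest number of wrong labels. Wang (2019) addressed this problem by combining bounded nonconvex losses with the LASSO, SCAD and MCP penalties. The estimates are computed by quadratic majorization (QM), an MM algorithm whose steps are penalized least squares fits. That article proves that limit points are stationary and reports good prediction under label flips. It leaves open how robust the computed classifier is, which loss is best, and whether another algorithm could do better.

For adversarial labels, previous answers hold up to unspecified constants or worse. Plan and Vershynin (2013) analyzed a convex method for sparse Gaussian classification. Awasthi et al. (2016), Zhang (2018) and Shen (2021) obtained error $O(\varepsilon)$ for sparse classifiers under isotropic log-concave designs. Without sparsity, Diakonikolas et al. (2020) obtained $O(\varepsilon)$ from stationary points of a sigmoid loss. They also showed that monotone convex losses lose a factor $\sqrt{\log(1/\varepsilon)}$ under Gaussian designs. Daniely (2015) gave an approximation scheme on the sphere, with sample size polynomial in the full dimension. To our knowledge, the best error attainable efficiently from about $k\log p$ observations was not known at any positive contamination level.

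This article makes three contributions, all for the Gaussian model of Section 2. First, we identify an angle $\theta^*$ and characterize the losses whose population stationary points stay within $\theta^*$ of the true axis. Second, we prove that QM with a suitable loss, started from the LASSO, comes arbitrarily close to error $\theta^*/\pi$ after $O(\log^2n)$ weighted LASSO fits. Third, we prove that no polynomial-time learner does better from $o(k^2/\log^4k)$ observations in high dimension. This lower bound assumes a planted clique conjecture and uses an unknown covariance. For the identity covariance we prove the same bound unconditionally for statistical query algorithms. When $\eta=0$ and $0<\varepsilon<1/4$, exhaustive search is strictly more accurate, so the limit is a computational one.

Several ideas come from earlier work. Choosing a loss to minimize the maximum bias goes back to Huber (1964). The number $0.239$ is the breakdown threshold of $\ell_1$ regression (Dwork et al., 2007; Karmalkar and Price, 2019). Flipping labels in the tails is the device of Diakonikolas et al. (2020). Our loss induces a smooth version of the inverse-margin weights that Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024) used for Massart noise. The reduction adapts rejection kernels (Ma and Wu, 2015; Brennan et al., 2018) and the Bernoulli rotations of Brennan and Bresler (2020). The statistical query argument follows Diakonikolas et al. (2017).

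Section 2 introduces the model and $\theta^*$. Section 3 derives the loss and the algorithm. Section 4 gives the convergence and optimality results, Section 5 gives numerical values, and Section 6 is a discussion. All proofs are in the supplement.

## 2 Penalized estimation

Write $\langle\beta,\beta'\rangle_\Sigma=\beta^\top\Sigma\beta'$ and $\langle\beta,\beta'\rangle_n=n^{-1}\sum_i(x_i^\top\beta)(x_i^\top\beta')$, with corresponding (semi)norms $\|\cdot\|_\Sigma$ and $\|\cdot\|_n$. The constants $\eta\in[0,1/2)$, $\varepsilon>0$ and $\Lambda\ge1$ stay fixed as $n\to\infty$.

**Assumption 1.** The predictors $x_1,\dots,x_n$ are independent $N_p(0,\Sigma)$, with $p\ge2$ and $I\preceq\Sigma\preceq\Lambda I$. The vector $\beta^*$ has at most $k$ nonzero entries and $\|\beta^*\|_\Sigma=1$. Let $T_i=x_i^\top\beta^*$ and $Y_i=\xi_i\operatorname{sign}(T_i)$. The signs $\xi_i$ are independent of each other and of the predictors, with $P(\xi_i=-1)=\eta$. An adversary who sees all these quantities changes at most $\varepsilon n$ of the $Y_i$, giving the observed labels $y_i\in\{-1,1\}$.

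The clean test error of a classifier $f$ is
$$\operatorname{err}(f)=P\{f(x)\ne\operatorname{sign}(x^\top\beta^*)\}.$$
Its error on randomly flipped test labels is $\eta+(1-2\eta)\operatorname{err}(f)$. For $f(x)=\operatorname{sign}(x^\top\beta)$, the clean error is $\angle(\beta,\beta^*)/\pi$, with angles measured by $\langle\cdot,\cdot\rangle_\Sigma$.

For a margin loss $\Gamma$, the penalized loss is
$$F(\beta)=L(\beta)+\sum_{j=1}^pp_\lambda(|\beta_j|),\qquad L(\beta)=\frac1n\sum_{i=1}^n\Gamma(y_ix_i^\top\beta).$$

**Assumption 2.** The penalty $p_\lambda$ is continuous, concave and nondecreasing on $[0,\infty)$ and differentiable on $(0,\infty)$. It satisfies $p_\lambda(0)=0$, $p_\lambda'(0+)\le\lambda$ and $p_\lambda(\lambda)\ge\lambda^2/2$. Moreover $\sqrt{\log p/n}=o(\lambda)$ and $\lambda\sqrt k\to0$.

The LASSO, SCAD and MCP penalties have the required shape, and a suitable $\lambda$ exists whenever $k\log p=o(n)$.

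Let $U$ and $Z$ be independent standard normal variables, with density $\varphi$ and distribution function $\Phi$. For $\theta\in(0,\pi/2]$ define
$$b=\frac{1-2\eta}{2-2\eta},\qquad c=-2\log b,\qquad a_\theta(u)=\sqrt{c+u^2\cot^2\theta},$$
$$\mathcal E(\theta)=(1-\eta)\,P\{|Z|>a_\theta(U)\}.\tag{1}$$
The function $\mathcal E$ is continuous and increases strictly from $0$ to $\varepsilon_0=\mathcal E(\pi/2)$. Define
$$\theta^*=\mathcal E^{-1}(\varepsilon)\ \text{ if }\varepsilon<\varepsilon_0,\qquad\theta^*=\pi/2\ \text{ otherwise}.$$

Let $q(t)=\min(t,2-t)$. Checking the two cases shows that, for all signs $y,Y$ and all real $t$,
$$yt\ge q(Yt)-2I(y\ne Y).\tag{2}$$
Each changed label therefore costs at most $2$ relative to a quantity that involves only the original labels. The next lemma evaluates that quantity and exhibits the worst adversary.

**Lemma 1.** *Let $\theta\in(0,\pi/2]$, $\vartheta\in[\theta,\pi-\theta]$ and $Y=\xi\operatorname{sign}(U\cos\vartheta+Z\sin\vartheta)$, where $\xi$ is an independent sign with $P(\xi=-1)=\eta$. Then:*

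*(a) $\mathbb E\,q\{YZ/a_\theta(U)\}\ge2\mathcal E(\theta)$, with strict inequality if $\theta<\vartheta<\pi-\theta$.*

*(b) Suppose $\vartheta=\theta$. Let $y=-Y$ if $YZ>a_\theta(U)$ and $y=Y$ otherwise. Then $P(y\ne Y)=\mathcal E(\theta)$ and $\mathbb E(Z\mid U,y)=0$.*

Here $U$ represents the current linear predictor and $Z$ the missing part of the signal. By (a), a budget below $\mathcal E(\theta)$ cannot remove the correlation between $y/a_\theta(U)$ and $Z$. By (b), a budget of $\mathcal E(\theta)$ removes the correlation between $Z$ and every function of $(U,y)$.

## 3 MM algorithms

### 3.1 The loss function

The weight $1/a_\theta(u)$ is proportional to the derivative of $\operatorname{arcsinh}(u/\sigma)$ with $\sigma=\sqrt c\tan\theta$. The next theorem shows that this choice is forced. By an *$\varepsilon$-contamination* we mean a label $y$, jointly distributed with $(x,Y)$, such that $P(y\ne Y)\le\varepsilon$.

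**Theorem 1.** *Let $(x,Y)$ be as in Assumption 1 and let $0<\varepsilon<\varepsilon_0$. Let $\Gamma$ be continuously differentiable with $|\Gamma'(u)|\le C(1+|u|)$. The following are equivalent.*

*(a) For every $\varepsilon$-contamination, the risk $\mathbb E\,\Gamma(yx^\top\beta)$ on the sphere $\|\beta\|_\Sigma=1$ has no stationary point with $\theta^*<\angle(\beta,\beta^*)<\pi-\theta^*$.*

*(b) $\Gamma(u)-\Gamma(-u)$ is a nonzero multiple of $\operatorname{arcsinh}\{u/(\sqrt c\tan\theta^*)\}$.*

Condition (b) fails for the logistic loss, whose odd part is linear. It also fails for every bounded loss, including the Closs, Gloss and Qloss of Wang (2019).

The even part of a margin loss does not depend on the label. We use it to fix the scale of $\beta$, so that no constraint is needed. Define
$$\Gamma(u)=-\operatorname{arcsinh}(u/\sigma)+Mw(u),\qquad w(u)=u^2+4\sqrt2\,e^{-u^2/2}.\tag{3}$$
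The function
$$W(r)=\mathbb E\,w(rU)=r^2+4\sqrt2\,(1+r^2)^{-1/2}$$
is strictly convex in $r^2$, with minimum $W(1)=5$. A large $M$ thus keeps $\|\beta\|_\Sigma$ near $1$.

### 3.2 Quadratic majorization

Since $|w''|\le5$, the loss (3) satisfies $|\Gamma''|\le B$ with $B=5M+\sigma^{-2}$. The iteration below is the QM algorithm of Wang (2019), with the local linear approximation of Zou and Li (2008) for the penalty.

> **Algorithm 1.** QM for the loss (3)
>
> 1. Compute $\tilde\beta\in\operatorname{argmin}_\beta\ (2n)^{-1}\sum_i(y_i-x_i^\top\beta)^2+\lambda\|\beta\|_1$. If $\|\tilde\beta\|_n=0$, return $0$. Otherwise set $\beta^{(0)}=\tilde\beta/\|\tilde\beta\|_n$.
> 2. For $t=0,1,\dots$, compute $z_i=x_i^\top\beta^{(t)}$, $h_i=z_i-y_i\Gamma'(y_iz_i)/B$ and
> $$\beta^{(t+1)}\in\operatorname*{argmin}_\beta\ \frac B{2n}\sum_i(h_i-x_i^\top\beta)^2+\sum_jp_\lambda'(|\beta_j^{(t)}|+)\,|\beta_j|.$$
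> 3. Return $\hat\beta=\beta^{(t+1)}$ as soon as $\|\beta^{(t+1)}-\beta^{(t)}\|_n\le1/\log n$.

Each step is a convex quadratic program. The algorithm uses neither $\Sigma$ nor $\Lambda$.

## 4 Convergence analysis and optimality

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\varepsilon<\varepsilon_0$. Fix $\theta\in(\theta^*,\pi/2)$ and $\delta>0$, and set $\sigma=\sqrt c\tan\theta$. There is $M_0=M_0(\eta,\varepsilon,\theta,\delta)$ such that the following holds for every fixed $M\ge M_0$. Algorithm 1 stops after $O(\log^2n)$ iterations, and with probability tending to one, simultaneously for all choices of the adversary,*
$$\angle(\hat\beta,\beta^*)\le\theta+\delta.$$
*The convergence is uniform in $\Sigma$ and $\beta^*$.*

The theorem concerns the computed estimate, which need not minimize $F$ globally. To compare it with other algorithms we use the $k$-part bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3), in the following weak form.

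**Assumption 3.** Let $N$ and $m$ be polynomially related, let $K$ divide $N$, and let $K=o(\sqrt N)$ and $k'=o(\sqrt m)$. Under $H_0$, an $N\times m$ matrix has independent uniform signs. Its rows are divided into $K$ equal blocks. Under $H_1$, one uniformly random row from each block and a uniformly random set of $k'$ columns are chosen, and the entries where they meet are set to $1$. No randomized polynomial-time test has both error probabilities tending to zero.

As is customary in such reductions, real arithmetic and Gaussian sampling count as elementary operations, and the size parameters are given to the algorithm. A *polynomial-time learner* may be randomized and may return any classifier that can be evaluated in polynomial time.

**Theorem 3.** *Suppose Assumption 3 holds, and fix $\eta$, $\varepsilon$ and $\theta_0\in(0,\theta^*)$. There is a constant $\Lambda=\Lambda(\eta,\varepsilon,\theta_0)$ with the following property. If $k\to\infty$ and*
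$$k\le n=o(k^2/\log^4k),\qquad k^2=o(p),\qquad p\le k^{O(1)},$$
*then no polynomial-time learner achieves $\operatorname{err}\le\theta_0/\pi$ with probability tending to one uniformly over the models of Assumption 1.*

In this regime, once $k\log p=o(n)$, Theorems 2 and 3 identify $\theta^*/\pi$ as the infimum of the errors that can be guaranteed in polynomial time for every fixed $\Lambda$. For $\varepsilon\ge\varepsilon_0$, no such guarantee improves on guessing.

The covariance in Theorem 3 is unknown to the learner. The same limit holds for $\Sigma=I$, without any conjecture, in a restricted model of computation. A *statistical query algorithm* with tolerance $\tau$ adaptively submits functions $g(x,y)\in[-1,1]$ and receives their expectations up to arbitrary errors of size at most $\tau$.

**Theorem 4.** *Let $\Sigma=I$, $k\to\infty$ and $k^2\le p\le k^{O(1)}$. Fix $\theta_0\in(0,\theta^*)$ and $\delta\in(0,1)$. Consider any statistical query algorithm that makes $k^{O(1)}$ queries with tolerance $k^{-1+\delta}$. There are a $k$-sparse $\beta^*$, an $\varepsilon$-contamination and valid answers for which $P(\operatorname{err}\le\theta_0/\pi)\to0$.*

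This tolerance is the accuracy of an average of $k^{2-2\delta}$ observations. The last result shows that the data contain more information than these algorithms can use.

**Theorem 5.** *Suppose Assumption 1 holds with $\eta=0$, $0<\varepsilon<1/4$ and $k\log p=o(n)$. Let $\theta_1=\arcsin\{\sqrt2\sin(\pi\varepsilon)\}$. Then $\theta_1<\theta^*$, and an estimator with no restriction on computing time satisfies $\angle(\bar\beta,\beta^*)\le\theta_1+o_P(1)$.*

## 5 Numerical values

Write $(Z,U)=\varrho(\cos\alpha,\sin\alpha)$. Then $Z^2-U^2\cot^2\theta=\varrho^2(1-\sin^2\alpha/\sin^2\theta)$ and $P(\varrho^2>s)=e^{-s/2}$. The substitution $\sin\alpha=t\sin\theta$ turns (1) into
$$\mathcal E(\theta)=\frac{2(1-\eta)\sin\theta}{\pi}\int_0^1\frac{b^{1/(1-t^2)}}{\sqrt{1-t^2\sin^2\theta}}\,dt.\tag{4}$$
For $\eta=0$ we have $\varepsilon_0=2\Phi(-\sqrt{2\log2})\approx0.239$ and
$$\lim_{\varepsilon\to0}\frac{\theta^*}{\pi\varepsilon}=\left(\int_{-1}^12^{-1/(1-t^2)}\,dt\right)^{-1}\approx1.5145.$$
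Table 1 was obtained from (4) by quadrature.

**Table 1.** Clean test errors for $\eta=0$.

| $\varepsilon$ | 0.05 | 0.10 | 0.15 | 0.20 |
|---|---|---|---|---|
| Limit $\theta^*/\pi$ approached by MM | 0.076 | 0.154 | 0.238 | 0.337 |
| Upper bound $\theta_1/\pi$ with unlimited computing | 0.071 | 0.144 | 0.222 | 0.312 |

## 6 Discussion

An MM algorithm promises only stationarity. In the model and regime studied here, and under Assumption 3, this entails no loss of worst-case robustness relative to any other efficient method. Lemma 1 explains why. The cheapest way to make a wrong direction stationary for the inverse hyperbolic sine loss also removes every first-order trace of the missing signal. Finding that signal is then as hard as detecting a planted clique.

The results have limits. They are asymptotic for fixed $\varepsilon$, and they concern prediction rather than support recovery. The predictors are Gaussian and uncontaminated, there is no intercept, and $\sigma$ depends on $\eta$ and $\varepsilon$. It remains open whether a data-driven $\sigma$ can attain the same limit, and whether Theorem 3 holds with $\Sigma=I$.

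---

# Supplementary Information

## A Technical details

We use three standard inequalities, in which $C$ is an absolute constant.

**(F1)** Let $e_i$ be independent uniform signs, and let $g_i$ be 1-Lipschitz with $g_i(0)=0$. For bounded $V\subset\mathbb R^n$,
$$\mathbb E\sup_{v\in V}\Big|\sum_ie_ig_i(v_i)\Big|\le2\,\mathbb E\sup_{v\in V}\Big|\sum_ie_iv_i\Big|$$
(Ledoux and Talagrand, 1991, Theorem 4.12).

**(F2)** Let $A\in\mathbb R^{n\times p}$ and $g\in\mathbb R^p$ have independent standard normal entries. For bounded $V\subset\mathbb R^p$,
$$\mathbb E\sup_{v\in V}\big|\|Av\|_2-\sqrt n\|v\|_2\big|\le C\,\mathbb E\sup_{v\in V}|g^\top v|$$
(Vershynin, 2018, Theorem 9.1.1).

**(F3)** A matrix with at most $J$ rows and $J$ columns, whose entries are independent and centered with sub-Gaussian norms at most $s$, has operator norm at most $Cs\sqrt J$ with probability at least $1-2e^{-J}$ (Vershynin, 2018, Theorem 4.4.5).

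All limits below hold along arbitrary sequences of $(\Sigma,\beta^*)$, and hence uniformly. For a constant $R$, define
$$\mathcal B_R=\{\beta:\|\beta\|_\Sigma\le R,\ \|\beta\|_1\le R/\lambda\}.$$

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. Let $\Omega$ be a compact metric space. Let $g$ be continuous on $\mathbb R^2\times\{-1,1\}\times\Omega$, with $|g(f,t,Y;\omega)|\le C(1+f^2+t^2)$. Then*
$$\sup_{\beta\in\mathcal B_R,\ \omega\in\Omega}\Big|\frac1n\sum_ig(x_i^\top\beta,T_i,Y_i;\omega)-\mathbb E\,g(x^\top\beta,T,Y;\omega)\Big|=o_P(1).$$

## B Proofs

**Proof of Lemma 1**

Condition on $U$ and write $a=a_\theta(U)$. Direct integration gives
$$\mathbb E(YZ\mid U)=2(1-2\eta)\varphi(U\cot\vartheta).$$
Since $a>|U\cot\vartheta|$, we have $Y=\xi\operatorname{sign}(Z)$ whenever $|Z|>a$. Thus $\{YZ>a\}=\{|Z|>a,\ \xi=1\}$. This event has unconditional probability $\mathcal E(\theta)$, and
$$\mathbb E\{YZ\,I(YZ>a)\mid U\}=2(1-\eta)\varphi(a)=(1-2\eta)\varphi(U\cot\theta).$$
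Because $q(t)=t-2(t-1)_+$, it follows that
$$\mathbb E\{q(YZ/a)\mid U\}=\frac{2(1-2\eta)}a\{\varphi(U\cot\vartheta)-\varphi(U\cot\theta)\}+2P(YZ>a\mid U).$$
Part (a) follows from $|\cot\vartheta|\le\cot\theta$. In part (b), the first two displays give $\mathbb E(yZ\mid U)=0$. Together with $\mathbb E(Z\mid U)=0$, this gives $\mathbb E(Z\mid U,y)=0$. ∎

**Proof of Theorem 1**

Let $\psi(u)=-\{\Gamma'(u)+\Gamma'(-u)\}/2$. Then $y\Gamma'(yu)$ equals $-y\psi(u)$ plus a function of $u$ alone. Condition (b) says that $\psi a_{\theta^*}$ is a nonzero constant.

For a unit vector $\beta$ at angle $\vartheta\in(0,\pi)$ from $\beta^*$, write $U=x^\top\beta$ and $x^\top\beta^*=U\cos\vartheta+Z\sin\vartheta$. The derivative of the risk along the sphere toward $\beta^*$ is $-\mathbb E\{y\psi(U)Z\}$. If $y$ is a function of $(U,Z,\xi)$, the derivatives in the orthogonal tangent directions vanish.

Suppose (b) holds and $\theta^*<\vartheta<\pi-\theta^*$. By (2) and Lemma 1(a),
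$$\mathbb E\{yZ/a_{\theta^*}(U)\}>2\mathcal E(\theta^*)-2\varepsilon=0.$$
This proves (a).

Suppose (b) fails. If $\psi=0$, every point is stationary. Otherwise $\psi a_{\theta^*}$ is not constant. For continuous, compactly supported $g_1,g_2$, flip the label when $YZ$ exceeds
$$A=a_\vartheta(U)+s_1g_1(U)+s_2g_2(U).$$
For $(\vartheta,s)$ near $(\theta^*,0)$ we have $A>|U\cot\vartheta|$, so the calculation in Lemma 1 gives
$$P(y\ne Y)=2(1-\eta)\,\mathbb E\,\Phi(-A),$$
$$\mathbb E\{y\psi(U)Z\}=4(1-\eta)\,\mathbb E\big[\psi(U)\{\varphi(a_\vartheta(U))-\varphi(A)\}\big].$$
At $(\theta^*,0)$ this pair equals $(\varepsilon,0)$. With $a=a_{\theta^*}$, its derivative in $s_j$ there is
$$2(1-\eta)\big(-\mathbb E[\varphi(a)g_j],\ 2\,\mathbb E[\psi a\varphi(a)g_j]\big).$$
The continuous functions $\varphi(a)$ and $\psi a\varphi(a)$ are linearly independent, so $g_1,g_2$ can be chosen to make the Jacobian nonsingular. By the implicit function theorem, the value $(\varepsilon,0)$ is also attained for $\vartheta$ slightly larger than $\theta^*$. Hence (a) fails. ∎

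**Proof of Lemma 2**

First let $g$ be bounded, Lipschitz and free of $\omega$. Symmetrize, and apply (F1) to $f\mapsto g(f,T_i,Y_i)-g(0,T_i,Y_i)$. The expected supremum is at most a constant times
$$n^{-1/2}+\frac R\lambda\,\mathbb E\Big\|\frac1n\sum_ie_ix_i\Big\|_\infty=n^{-1/2}+O\Big(\frac1\lambda\sqrt{\frac{\log p}n}\Big)=o(1).$$
Similarly, (F2) gives $\sup_{\mathcal B_R}\big|\|\beta\|_n-\|\beta\|_\Sigma\big|=o_P(1)$. Also $n^{-1}\sum_iT_i^2\to1$ in probability.

Choose countably many bounded Lipschitz functions that determine weak convergence. Every subsequence has a further subsequence along which all the preceding limits hold almost surely. Fix such an outcome and arbitrary $\beta_n\in\mathcal B_R$ and $\omega_n\in\Omega$. After passing to another subsequence, $\omega_n$ and the covariance of $(x^\top\beta_n,T)$ converge.

The empirical and population laws of $(x^\top\beta_n,T,Y)$ then converge weakly, and with their second moments, to the same limit. Hence $f^2+t^2$ is uniformly integrable under both sequences. Since $g(\cdot;\omega_n)$ converges locally uniformly, its two integrals have the same limit. This proves the lemma. ∎

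**Proof of Theorem 2**

For $r\ge0$, define $\theta_r\in(0,\pi/2]$ by $\cot\theta_r=r\cot\theta$; this notation is used only in this proof. Choose $\zeta\in(0,1/2)$ with $\theta_{1+\zeta}>\theta^*$ and $\theta_{1-\zeta}<\theta+\delta$. Put
$$\gamma=\{\mathcal E(\theta_{1+\zeta})-\varepsilon\}\cot\theta>0.$$
We work on an event of probability tending to one, on which finitely many instances of Lemma 2 hold with errors $o(1)$. This event does not involve the observed labels.

*Step 1: the gradient.* Let $\psi(u)=(\sigma^2+u^2)^{-1/2}$ and $f_i=x_i^\top\beta$. For any direction $d$,
$$-\nabla L(\beta)^\top d=\frac1n\sum_i\{y_i\psi(f_i)-Mw'(f_i)\}\,x_i^\top d,\tag{5}$$
$$|\{\nabla L(\beta)-\nabla L(\beta')\}^\top d|\le B\|\beta-\beta'\|_n\|d\|_n.\tag{6}$$
Fix $R$, let $\beta\in\mathcal B_R$, and write $r=\|\beta\|_\Sigma$ and $\vartheta=\angle(\beta,\beta^*)$. We claim that
$$-\nabla L(\beta)^\top d\ge\gamma\tag{7}$$
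in each of the following cases:

- (i) $r\le1+\zeta$, $\langle\beta,\beta^*\rangle_\Sigma=0$ and $d=\beta^*$;
- (ii) $|r-1|\le\zeta$, $\theta_r\le\vartheta\le\pi/2$ and $d=(\beta^*-r^{-1}\beta\cos\vartheta)/\sin\vartheta$.

In both cases $x^\top\beta=rU$ and $x^\top d=Z$, with $(U,Z,Y)$ as in Lemma 1. In case (i) we take $\vartheta=\pi/2$, and $U$ is an auxiliary normal variable if $r=0$. Moreover $\psi(rU)\tan\theta=1/a_{\theta_r}(U)$. With $Z_i=x_i^\top d$, inequality (2) and Lemmas 2 and 1(a) give
$$\frac{\tan\theta}n\sum_iy_i\psi(f_i)Z_i\ge\frac1n\sum_iq\{Y_iZ_i\psi(f_i)\tan\theta\}-2\varepsilon\ge2\mathcal E(\theta_r)-2\varepsilon-o(1).$$
Lemma 2 applies in case (ii) because $Z_i=(T_i-r^{-1}f_i\cos\vartheta)/\sin\vartheta$, and $\omega=(r,\vartheta)$ ranges over a compact set on which $r$ and $\sin\vartheta$ are positive. It also gives $n^{-1}\sum_iw'(f_i)Z_i=o(1)$. So (5) is at least $2\gamma-o(1)$, which proves (7).

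*Step 2: the initial value and descent.* The optimality condition for $\tilde\beta$ gives
$$\lambda\|\tilde\beta\|_1=\frac1n\sum_i(y_i-x_i^\top\tilde\beta)\,x_i^\top\tilde\beta\le\|\tilde\beta\|_n,\qquad\langle\tilde\beta,\beta^*\rangle_n\ge\frac1n\sum_iy_iT_i-\lambda\|\beta^*\|_1.$$
Case (i) at $\beta=0$ shows that $n^{-1}\sum_iy_iT_i\ge\sigma\gamma$, and $\lambda\|\beta^*\|_1\le\lambda\sqrt k\to0$. Hence $\beta^{(0)}$ is well defined, its penalty is at most $1$, and $\langle\beta^{(0)},\beta^*\rangle_n>0$. In particular, $F(\beta^{(0)})\le7M+\sigma^{-1}+1$.

Up to an additive constant, the objective in step 2 of the algorithm majorizes $F$ at $\beta^{(t)}$. It remains convex after $B\|\beta\|_n^2/2$ is subtracted. With $\Delta_t=\beta^{(t+1)}-\beta^{(t)}$, this gives
$$F(\beta^{(t)})-F(\beta^{(t+1)})\ge\tfrac B2\|\Delta_t\|_n^2.$$
Since $L(\beta)\ge M\|\beta\|_n^2-\|\beta\|_n/\sigma$, the function $F$ is bounded below by a constant. The algorithm therefore stops after $O(\log^2n)$ iterations. This count holds for every data set.

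The optimality condition of each step is
$$\nabla L(\beta^{(t)})^\top d+B\langle\Delta_t,d\rangle_n+s^\top d=0\quad\text{for all }d,\tag{8}$$
for some $s$ with $\|s\|_\infty\le\lambda$ and $s^\top\beta^{(t+1)}\ge0$.

*Step 3: the size of the iterates.* By descent and the lower bound on $L$, every iterate $\beta$ has $\|\beta\|_n\le C_1$ and penalty at most $C_1$, for a constant $C_1$. Assumption 2 gives $p_\lambda(u)\ge\lambda\min(u,\lambda)/2$. Thus the coordinates with $|\beta_j|\le\lambda$ have $\ell_1$ norm at most $2C_1/\lambda$, and there are at most $2C_1/\lambda^2$ other coordinates. Since $\Sigma\succeq I$, it follows that
$$\|\beta\|_1\le C_2\lambda^{-1}\max(1,\|\beta\|_\Sigma).$$
Lemma 2 applied to $\beta/\max(1,\|\beta\|_\Sigma)$ gives $\|\beta\|_\Sigma\le\max(1,2C_1)$. All iterates therefore lie in $\mathcal B_R$ for a constant $R$.

Applying Lemma 2 again, we get $\|\beta^{(0)}\|_\Sigma=1+o(1)$ and $F(\beta^{(0)})\le5M+\sigma^{-1}+2$. Every iterate with $\|\beta\|_\Sigma=r$ also satisfies $F(\beta)\ge MW(r)-r/\sigma-1$. Hence
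$$M\{W(r)-5\}\le(r+1)/\sigma+3.$$
On $\{r\ge0:|r-1|\ge\zeta\}$, the ratio $\{W(r)-5\}/(r+1)$ has a positive infimum. For $M$ above a constant $M_0(\sigma,\zeta)$, every iterate thus satisfies $|r-1|\le\zeta$.

*Step 4: the iterates keep the correct orientation.* Let $m_t=\langle\beta^{(t)},\beta^*\rangle_n$ and $\rho_t=\langle\beta^{(t)},\beta^*\rangle_\Sigma$. By Lemma 2, $\rho_t=m_t+o(1)$ uniformly in $t$. The vector $\beta^{(t)}-\rho_t\beta^*$ lies in $\mathcal B_{R+1}$ for large $n$ and falls under case (i). By (6) and (7),
$$-\nabla L(\beta^{(t)})^\top\beta^*\ge\gamma-B|\rho_t|\,\|\beta^*\|_n^2.$$
If $m_t\ge0$, then (8) with $d=\beta^*$ gives
$$Bm_{t+1}\ge Bm_t+\gamma-B|\rho_t|\,\|\beta^*\|_n^2-\lambda\sqrt k=\gamma-o(1).$$
Since $m_0>0$, induction gives $m_t\ge\gamma/(2B)$ and $\rho_t>0$ for all $t\ge1$.

*Step 5: the output.* Let $\hat\beta=\beta^{(t+1)}$ have norm $r$ and angle $\vartheta$. By Step 4, $\vartheta<\pi/2$. Suppose $\vartheta\ge\theta_r$, and take $d$ as in case (ii), so that $\|d\|_n=O(1)$. Because $s^\top\hat\beta\ge0$ and $\cos\vartheta>0$,
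$$s^\top d\le\lambda\sqrt k/\sin\vartheta=o(1).$$
Now (6), (7) and (8) give
$$\gamma\le-\nabla L(\hat\beta)^\top d\le2B\|\Delta_t\|_n\|d\|_n+s^\top d\le o(1),$$
a contradiction. Therefore $\vartheta<\theta_r\le\theta_{1-\zeta}<\theta+\delta$. ∎

**Proof of Theorem 3**

Fix $\theta\in(\theta_0,\theta^*)$, so that $\mathcal E(\theta)<\varepsilon$, and put $D=(\theta-\theta_0)/\pi$. We turn a successful learner into a test that contradicts Assumption 3.

*Step 1: the target model.* Let $U$ and $G$ be independent standard normal variables and $T^\circ=U\cos\theta+G\sin\theta$. A *training label* $y$ is generated as in Lemma 1(b), with $G$ in place of $Z$. Thus
$$\mathbb E(G\mid U,y)=0.\tag{9}$$
A *test label* is $\operatorname{sign}(T^\circ)$.

For a set $S\subset\{1,\dots,p-1\}$ of size $k-1$, let $v=1_S/\sqrt{k-1}$. With a constant $\nu$ and an independent $e\sim N_{p-1}(0,I)$, define
$$x=(U,\ \sqrt\nu\,Gv+e),\qquad\beta^*=\big(\cos\theta,\ (1+\nu)^{-1/2}v\sin\theta\big).$$
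Then $x$ is Gaussian with $I\preceq\Sigma\preceq(1+\nu)I$, and $\beta^*$ is $k$-sparse with $\|\beta^*\|_\Sigma=1$. The correlation of $T=x^\top\beta^*$ with $T^\circ$ tends to $1$ as $\nu\to\infty$. Choose $\nu$ so that
$$P(\operatorname{sign}T\ne\operatorname{sign}T^\circ)<\min\{\varepsilon-\mathcal E(\theta),\ D/4\},$$
and set $\Lambda=1+\nu$.

A training label differs from $\xi\operatorname{sign}(T)$ with a fixed probability less than $\varepsilon$. An adversary can draw $G$ from its conditional law given $x$. Hence $n$ independent training observations follow a model of Assumption 1, up to total variation $o(1)$.

*Step 2: from signs to Gaussians.* Set
$$K=\lceil\sqrt n\rceil,\qquad J=\lceil\sqrt{Kk}/\log k\rceil,\qquad N=KJ.$$
Then $K=o(J)$, $J=o(k/\log^2k)$ and, for large $k$, $K(J-1)\ge n$. Assumption 3 applies with $m=p-1$ and $k'=k-1$.

Let $\mu=(10\sqrt{\log k})^{-1}$ and $\mathcal I=\{u:|u-\mu/2|\le(\log2)/\mu\}$. Define $\chi(u)=e^{\mu(u-\mu/2)}-1$ on $\mathcal I$ and $\chi=0$ elsewhere. Then $|\chi|\le1$. Also $\int\chi\varphi=0$, because $N(0,1)$ and $N(\mu,1)$ give $\mathcal I$ the same mass.

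Replace each input entry $A_{ij}$ independently by a draw from the density $\varphi(1+A_{ij}\chi)$. A uniform sign produces exactly $N(0,1)$. A planted entry produces a density equal to $\varphi(u-\mu)$ on $\mathcal I$, and hence within total variation $O(k^{-20})$ of $N(\mu,1)$. There are at most $k^2$ planted entries.

Consequently, each $J\times(p-1)$ block $\tilde A$ is standard normal under $H_0$. Under $H_1$, up to total variation $o(1)$ jointly over the blocks,
$$\tilde A=\mu\sqrt{k-1}\;1_{\{\ell\}}v^\top+\text{standard normal noise},$$
where $\ell$ is the planted row of the block and $S$ is the planted set of columns.

*Step 3: generating observations.* Treat the blocks independently. In each block draw $J-1$ training pairs $(U_i,y_i)$ and one test pair from their marginal laws. Given these, draw a $J\times J$ matrix $H$ with independent entries, where $H_{ij}$ has the conditional law of $G$ given the $i$th pair. This draw and the draw in Step 2 can be made by rejection sampling, with at most two trials per entry on average. A polynomial time limit therefore fails with probability $o(1)$.

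With probability at least $1-Nk^{-3}=1-o(1)$, every label has conditional probability at least $k^{-3}$ given its $U_i$. The conditional densities of the entries of $H$ are then at most $k^3\varphi$, so their sub-Gaussian norms are $O(\sqrt{\log k})$. The training rows are centered by (9), and (F3) applies to them. The entries of the single test row are $O(\sqrt{\log k})$ with high probability, uniformly over the blocks. Thus, with probability tending to one, $\|H\|=O(\sqrt{J\log k})$ in every block.

Put $\alpha=\sqrt\nu/(\mu\sqrt{k-1})$. Then $\alpha^2\|H\|^2=O(J\log^2k/k)=o(1)$. With a fresh standard normal matrix $A'$, form
$$X'=\alpha H\tilde A+(I-\alpha^2HH^\top)^{1/2}A'.$$
If $\alpha\|H\|>1$, set $X'=A'$ instead. The $i$th observation has predictor $(U_i,X'_{i\cdot})$ and label $y_i$.

Under $H_0$, the matrix $X'$ is standard normal and independent of all the pairs. Under $H_1$, on the event $\alpha\|H\|\le1$, row $i$ equals $\sqrt\nu\,H_{i\ell}v^\top$ plus standard normal noise independent of $H$ and the pairs. The triples $(U_i,H_{i\ell},y_i)$ are independent and have the training or test law of $(U,G,y)$. Given $S$, we have therefore produced at least $n$ training observations and $K$ test observations from Step 1, all independent, up to total variation $o(1)$.

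*Step 4: the test.* Run the learner on $n$ training observations. Declare $H_1$ if its classifier errs on less than a fraction $\theta/\pi-D/2$ of the $K$ test observations.

Under $H_1$, with probability tending to one, the classifier errs on a test observation with probability at most
$$\theta_0/\pi+D/4=\theta/\pi-3D/4.$$
Under $H_0$, a test label depends on the predictor only through $U$. The best classifier is then $\operatorname{sign}(U)$, which errs with probability $\theta/\pi$. Since $K\to\infty$, both error probabilities of the test tend to zero. This contradicts Assumption 3. ∎

**Proof of Theorem 4**

We first record a counting fact. In a Hilbert space, let $g$ and the vectors $D_v$ have norm at most $1$, and let distinct $D_v$ have inner products at most $\tau^2/2$. If $l$ of them satisfy $\langle g,D_v\rangle>\tau$, then $l^2\tau^2\le l+l^2\tau^2/2$, so $l\le2/\tau^2$. Hence at most $4/\tau^2$ of them satisfy $|\langle g,D_v\rangle|>\tau$.

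Let $t=\lceil k^{\delta/2}\rceil$. Two random subsets of $\{1,\dots,p-1\}$ of size $k-1$ share at least $t$ elements with probability at most $1/t!$. There is thus a family of $\lfloor\sqrt{t!}\rfloor$ unit vectors $v=1_S/\sqrt{k-1}$ with $0\le v^\top v'\le t/k$ for $v\ne v'$. Its size exceeds every polynomial in $k$.

Fix $\theta\in(\theta_0,\theta^*)$ and let $x=(U,e)\sim N_p(0,I)$. For each $v$, take $\beta^*=(\cos\theta,v\sin\theta)$ and $Z=e^\top v$, and let $P_v$ be the law of $(x,y)$ from Lemma 1(b). Under $P_0$, let $(U,y)$ have the same marginal law and be independent of $e$. The likelihood ratio
$$\mathcal L_v=P(y\mid U,Z)/P(y\mid U)$$
satisfies $\mathbb E_0\mathcal L_v^2\le2$, because $y$ takes two values. For fixed $(U,y)$, Lemma 1(b) shows that the Hermite expansion of $\mathcal L_v-1$ in $Z$ starts at degree two. Therefore
$$\mathbb E_0(\mathcal L_v-1)(\mathcal L_{v'}-1)\le(v^\top v')^2=o(k^{-2+2\delta})\qquad(v\ne v').$$

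Fix the randomness of the algorithm and answer each query by its expectation under $P_0$. By the counting fact, these answers are valid for all but polynomially many $v$. Let $f$ be the resulting classifier.

The functions $D_v=\operatorname{sign}(x^\top\beta^*)-\mathbb E\{\operatorname{sign}(x^\top\beta^*)\mid U\}$ have norm at most $1$. By their Hermite expansions, their pairwise inner products are at most $t/k=o(1)$. So $\mathbb E(fD_v)\le(\theta-\theta_0)/\pi$ for all but a bounded number of $v$. Since
$$\mathbb E\big|\mathbb E\{\operatorname{sign}(x^\top\beta^*)\mid U\}\big|=1-2\theta/\pi,$$
each such $v$ has $\operatorname{err}(f)\ge(\theta+\theta_0)/(2\pi)>\theta_0/\pi$.

For each $v$, let the oracle give the $P_0$ answer when it is valid and the exact answer otherwise. Averaging over $v$ and the randomness of the algorithm completes the proof. ∎

**Proof of Theorem 5**

Let $V$ be the set of $k$-sparse vectors with $\|\beta\|_n=1$ and at most $\varepsilon n$ training errors. It contains $\beta^*/\|\beta^*\|_n$. Any two members disagree on at most $2\varepsilon n$ observations. The disagreement sets of pairs of $k$-sparse halfspaces have VC dimension $O(k\log p)=o(n)$. By the uniform law of large numbers for VC classes, all angles within $V$ are at most $2\pi\varepsilon+o_P(1)$.

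Lemma 2, with any admissible $\lambda$, gives $\|\beta\|_n/\|\beta\|_\Sigma\to1$ uniformly over nonzero $2k$-sparse vectors. By polarization, the two inner products agree up to $o_P(1)$ on $V$, and hence on its closed convex hull. Let $\bar\beta$ minimize $\|\cdot\|_n$ over that hull, as in the usual proof of Jung's theorem. For every $\beta\in V$,
$$\langle\bar\beta,\beta\rangle_n\ge\|\bar\beta\|_n^2\ge\cos(2\pi\varepsilon)-o_P(1).$$
Therefore
$$\cos\angle(\bar\beta,\beta^*)\ge\sqrt{\cos(2\pi\varepsilon)}-o_P(1)=\cos\theta_1-o_P(1).$$

Since $\theta_1<\pi/2$, it remains to show that $\mathcal E(\theta_1)<\varepsilon$. Put $s=\sin\theta_1$ and
$$g(t)=I(t<2^{-1/2})-2^{1-1/(1-t^2)},\qquad\kappa(t)=\sqrt{\frac{1-t^2}{1-s^2t^2}}.$$
The function $g$ is nonnegative before $2^{-1/2}$ and nonpositive after it, and $\kappa$ is decreasing. Using $\pi\varepsilon=\arcsin(s/\sqrt2)$ and (4),
$$\frac\pi s\{\varepsilon-\mathcal E(\theta_1)\}=\int_0^1\frac{g(t)\kappa(t)}{\sqrt{1-t^2}}\,dt\ge\kappa(2^{-1/2})\int_0^1\frac{g(t)}{\sqrt{1-t^2}}\,dt=\kappa(2^{-1/2})\,\pi\Big(\frac14-\varepsilon_0\Big)>0.$$
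Hence $\theta_1<\theta^*$. ∎
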